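\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rev}{\operatorname{Rev}}

\begin{document}

\title{Mechanism Design via Direct Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos used optimal transport to prove two structural theorems on selling to one additive buyer with independent, smoothly distributed values. One gives a sufficient condition for grand bundling to be optimal. The other describes an optimal two-item mechanism when the type space has a well-formed canonical partition. We give short proofs that use no dual program, coupling or discretization: we subtract a competing utility function from the proposed one and integrate over the level sets of the difference. The two-item theorem needs a tail condition, which the original proof uses and all the original examples satisfy, but which the printed statement omits. We prove the theorem with this condition and show that it is false without it. We also give a half-page proof of the accompanying test for stochastic dominance in two dimensions.
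\end{abstract}

\section{Introduction}

{\em Multi-item monopoly pricing} asks how to sell $n$ items to one additive buyer, whose values come from a known distribution, so as to maximize expected revenue. For one item a posted price is optimal~\cite{Myerson}. For two independent items the seller may already need a continuum of lotteries, as Daskalakis, Deckelbaum and Tzamos showed in~\cite{DDT13}. That example comes from their general two-item theorem~\cite[Theorem~6]{DDT13}, which reads the optimal mechanism off the boundary of the set of types who buy nothing. This theorem is our main subject.

The proofs of such results that we know construct a dual certificate. In~\cite{DDT13} the problem is relaxed and dualized to a transport problem, and a transport plan is obtained from Strassen's theorem. Truthfulness is then checked in eleven cases. The later paper~\cite{DDT17} proves strong duality (see also~\cite{KM}) and treats two items under weaker dominance conditions, again through a transport plan. Giannakopoulos and Koutsoupias~\cite{GK} prove a related two-item theorem by applying max-flow min-cut on a grid. The recent solution of the uniform case by Basford and Condorelli~\cite{BC} also passes through Strassen's theorem.

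In this paper we show that the theorems of~\cite{DDT13} need no certificate. We keep the distributional assumptions of that paper, listed in Section~\ref{sec:gap}, and proceed as follows.

\begin{enumerate}
\item Let $u^*$ be the buyer's utility in the proposed mechanism and $u$ the utility in any other. The revenue gap is the integral of $u^*-u$ against a fixed signed density (Section~\ref{sec:gap}).

\item Where the proposed mechanism allocates an item with certainty, $u^*$ grows in that coordinate as fast as any utility can, so $u^*-u$ increases. Its upper level sets are then exactly the kind of set that the hypotheses control (Section~\ref{sec:balanced}).

\item Both structural theorems follow at once.
\begin{itemize}
\item Theorem~\ref{thm:bundle} is the sufficient condition for grand bundling of $n$ items~\cite[Theorem~3]{DDT13}.
\item Theorem~\ref{thm:two} is the two-item theorem, for well-formed partitions that satisfy a tail condition. One inequality replaces the case analysis for truthfulness.
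\end{itemize}

\item The tail condition is missing from the printed statement in~\cite{DDT13}, although the proof there uses it. It holds in all the examples of that paper, and it appears in integrated form in~\cite[Section~7]{DDT17}. Theorem~\ref{thm:counter} shows that the printed statement is false, so a correction cannot be avoided.

\item The applications in~\cite{DDT13} rest on a two-dimensional test for stochastic dominance~\cite[Theorem~4]{DDT13}. Its proof there takes several pages of dyadic approximation and induction on corners. We prove it (Theorem~\ref{thm:test}) by minimizing a continuous function of one variable. We then recover the optimal mechanism for two independent exponential items (Corollary~\ref{cor:exp}).
\end{enumerate}

Several ingredients are not ours. The description of mechanisms by their utilities is due to Rochet~\cite{Rochet}, and the integration by parts follows~\cite{MV,DDT13}. Lemmas~\ref{lem:level} and~\ref{lem:cross} are standard. The monotonicity of $u^*-u$ within a purchase region underlies the characterization of optimal finite menus in~\cite[Theorem~3]{DDT17}, as~\cite{BC} also points out. The view of $u^*$ as an $\ell_1$ distance comes from~\cite{DDT17}, and Claim~\ref{cl:rows} condenses two claims from~\cite[Appendix~A.2]{DDT13}. Our contributions are the direct route from the hypotheses to optimality, the minimization argument, and the counterexample.

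\section{The Revenue Gap}\label{sec:gap}

The buyer's type $z$ lies in $D=\prod_{i=1}^n[d_i^-,d_i^+)$, where $0\le d_i^-<d_i^+\le\infty$, and has density $f(z)=\prod_i f_i(z_i)$. We set
$$\varphi(z)=-z\cdot\nabla f(z)-(n+1)f(z),\qquad \varphi(S)=\int_S\varphi .$$
As in~\cite{DDT13}, we assume throughout that:
\begin{itemize}
\item each $f_i$ is continuously differentiable on $[d_i^-,d_i^+)$;
\item $d_i^-f_i(d_i^-)=0$, and $t^2f_i(t)\to0$ as $t\to d_i^+$;
\item $\varphi$ is integrable.\footnote{This is implicit in~\cite{DDT13}, where the positive and negative parts of $\varphi$ are the densities of the finite measures $\mu^{\mathcal X}$ and $\nu^{\mathcal Y}$.}
\end{itemize}

A mechanism $\cM$ has an allocation rule $\cP:D\to[0,1]^n$ and a payment rule $\cT:D\to\mathbb R$. Its utility function is $u(z)=z\cdot\cP(z)-\cT(z)$ and its revenue is $\Rev(\cM)=\int_D\cT f$. It is {\em individually rational} (IR) if $u\ge0$, and {\em incentive compatible} (IC) if
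$$u(z)\ \ge\ z\cdot\cP(z')-\cT(z')\ =\ u(z')+\cP(z')\cdot(z-z')\qquad\text{for all }z,z'\in D.$$
It is {\em optimal} if it maximizes revenue among IC and IR mechanisms. The IC inequality shows that $\cT$ is bounded below (fix $z$), that
\begin{equation}\label{eq:lip}
u(z')-u(z)\le\|z'-z\|_1,
\end{equation}
and that $\cP=\nabla u$ wherever $u$ is differentiable. Hence $\cT=z\cdot\nabla u-u$ almost everywhere.

The next lemma is the usual integration by parts. The truncation in it only serves to avoid moment assumptions when $D$ is unbounded.

\begin{lemma}\label{lem:gap}
We have $\varphi(D)=-1$. Let $\cM^*$ and $\cM$ be IC mechanisms with utilities $u^*$ and $u$, where $\cM^*$ has bounded payments. Let $w_k$ be $u^*-u$ truncated to $[-k,k]$. Then
$$\Rev(\cM^*)-\Rev(\cM)=\lim_{k\to\infty}\int_D w_k\,\varphi .$$
\end{lemma}

\begin{proof}
Let $v$ be bounded and Lipschitz, with $Lv=z\cdot\nabla v-v$ bounded above. Integrate the identity $\operatorname{div}(vfz)=fLv-v\varphi$ over a box $\prod_i[d_i^-,t_i]$. The lower faces contribute $0$. The upper faces contribute at most $\|v\|_\infty\sum_it_if_i(t_i)$ in absolute value, which tends to $0$ as each $t_i\to d_i^+$. Thus $\int_D v\varphi=\int_D fLv$, and $v=1$ gives $\varphi(D)=-1$.

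Now take $v=w_k$. Almost everywhere on $\{|u^*-u|<k\}$ we have $Lv=\cT^*-\cT$, which is bounded above. Almost everywhere else, $|Lv|=k$. Finally, $k\Pr[\,|u^*-u|\ge k\,]\to0$, because $u^*-u$ is Lipschitz and $\Pr[z_i>t]=o(1/t)$.
\end{proof}

\section{Balanced Sets and Stochastic Dominance}\label{sec:balanced}

We order types coordinatewise by $\preceq$, and use ``increasing'' in the weak sense. A subset $U$ of $S$ is {\em increasing} if it contains every point of $S$ above one of its points. {\em Decreasing} subsets are defined symmetrically. A {\em ray} runs from a point of $D$ to the end of $D$ in a positive coordinate direction. Integrals over rays are taken with respect to length.

\begin{definition}
A region or ray $S$ is {\em balanced} if $\int_S\varphi=0$ and $\int_U\varphi\ge0$ for every measurable increasing subset $U$ of $S$.
\end{definition}

In other words, on $S$ the positive part of $\varphi$ stochastically dominates the negative part.

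\begin{lemma}\label{lem:level}
If $S$ is balanced and $v:S\to[-k,k]$ is continuous and increasing, then $\int_Sv\varphi\ge0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\displaystyle\int_Sv\varphi=\int_S(v+k)\varphi=\int_{-k}^k\Big(\int_{S\cap\{v>t\}}\varphi\Big)\,dt\ge0$.
\end{proof}

These two lemmas are all that the structural theorems need. The next one helps to check their hypotheses.

\begin{lemma}\label{lem:cross}
Let $g$ be integrable on an interval, with $\int g\ge0$. Suppose $g$ is never negative to the right of a point where it is positive. Then $g$ has nonnegative integral over every final segment of the interval.
\end{lemma}

\begin{proof}
Either $g\ge0$ on the final segment, or $g\le0$ on its complement.
\end{proof}

\section{Grand Bundling}

The method is easiest to see when there is a single offer.

\begin{theorem}[{\cite[Theorem~3]{DDT13}}]\label{thm:bundle}
Let $p>0$, $Z=\{z\in D:\sum_iz_i\le p\}$ and $\cW=D\setminus Z$. If $\varphi\le0$ almost everywhere on $Z$ and $\cW$ is balanced, then offering only the grand bundle at price $p$ is optimal.
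\end{theorem}

\begin{proof}
Here $u^*=\max\{0,\sum_iz_i-p\}$. Let $u$ be the utility of any IC and IR mechanism. On $Z$ we have $u^*-u=-u\le0$, so $w_k\varphi\ge0$ almost everywhere. On $\cW$ the function $u^*-u$ is increasing by~\eqref{eq:lip}, and so is $w_k$. Lemma~\ref{lem:level} gives $\int_{\cW}w_k\varphi\ge0$. Now apply Lemma~\ref{lem:gap}.
\end{proof}

For two items, the following test shows that a region is balanced. We use it only in the examples, and prove it in Appendix~\ref{app:test}. From now on $n=2$ and $z=(x,y)$.

\begin{theorem}[{\cite[Theorem~4]{DDT13}}]\label{thm:test}
Let $\cC=[c_1,d_1^+)\times[c_2,d_2^+)$, let $R$ be a decreasing subset of $\cC$, and let $\psi$ be an integrable function on $\cC$ that vanishes on $R$. Suppose that:
\begin{itemize}
\item[(a)] $\int_{\cC}\psi\ge0$;
\item[(b)] $\psi$ has nonpositive integral along every ray that starts in $R$;
\item[(c)] $\psi(x,y)=\alpha(x)\beta(y)\eta(x,y)$ on $\cC\setminus R$, where $\alpha,\beta\ge0$ and $\eta$ is increasing.
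\end{itemize}
Then $\int_U\psi\ge0$ for every measurable increasing subset $U$ of $\cC$.
\end{theorem}

In~\cite{DDT13}, $\psi$ is a difference of two bounded densities, and the conclusion is phrased as $\int v\psi\ge0$ for bounded increasing $v$. Integrating over level sets gives this form when equality holds in (a), as it does in every application. If (a) is strict, one must also require $v\ge0$, as $v=-1$ shows.

\section{Optimal Mechanisms for Two Items}

We first recall the geometry of~\cite[Section~10]{DDT13}.

\begin{definition}
A {\em canonical zero set} is a nonempty, compact, convex and decreasing subset $Z$ of $D$. Its upper and right boundaries are the concave functions
$$s(x)=\max\{y:(x,y)\in Z\},\qquad r(y)=\max\{x:(x,y)\in Z\}.$$
Let $[d_1^-,c]$ be the domain of $s$. Fix $a\le b$ in it such that the slope of $s$ lies in $[-1,0]$ before $a$, equals $-1$ between $a$ and $b$, and is at most $-1$ after $b$. Put $p=a+s(a)=b+s(b)$. The {\em canonical partition} of $D$ consists of $Z$ and
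$$\cA=\{x\le a,\ y>s(x)\},\quad \cB=\{y\le s(b),\ x>r(y)\},\quad \cW=\{x>a,\ y>s(b),\ x+y>p\}.$$
\end{definition}

The function $r$ is written $s^{-1}$ in~\cite{DDT13}. The region $\cA$ is a union of vertical rays that start on the boundary of $Z$, and $\cB$ is a union of horizontal ones. We call these the {\em side rays}.

\begin{definition}\label{def:wf}
A canonical partition is {\em well-formed} if:
\begin{itemize}
\item[(i)] $\varphi\le0$ almost everywhere on $Z$;
\item[(ii)] $\varphi(Z)=\varphi(D)$;
\item[(iii)] $\varphi$ has integral zero along almost every side ray;
\item[(iv)] $\varphi(U)\ge0$ for every measurable increasing subset $U$ of $\cW$.
\end{itemize}
It satisfies the {\em tail condition} if, on almost every side ray, $\varphi$ has nonnegative integral over every final segment.
\end{definition}

Conditions (i)--(iv) are those of~\cite[Definition~10]{DDT13}, except that we allow null exceptional sets. The proof in~\cite{DDT13} moves the negative mass on each side ray outward onto the positive mass, which is possible only under the tail condition. By Lemma~\ref{lem:cross}, the tail condition follows from (iii) whenever $\varphi$ is $f$ times an increasing function. This covers the exponential, power-law and beta examples of~\cite{DDT13}.

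\begin{theorem}[{\cite[Theorem~6]{DDT13}}, with the tail condition]\label{thm:two}
If a canonical partition is well-formed and satisfies the tail condition, then the following mechanism $\cM^*$ is IC, IR and optimal.
$$\begin{array}{c|c|c|c}
\text{region}&\text{allocation}&\text{payment}&\text{utility }u^*\\ \hline
Z&(0,0)&0&0\\
\cA&(-s'(x),\,1)&s(x)-xs'(x)&y-s(x)\\
\cB&(1,\,-r'(y))&r(y)-yr'(y)&x-r(y)\\
\cW&(1,1)&p&x+y-p
\end{array}$$
At corners and endpoints, $s'$ and $r'$ denote any supporting slope in $[-1,0]$.
\end{theorem}

\begin{proof}
{\em Truthfulness.} Each nonzero offer $(q,t)$ in the table describes a supporting line of $Z$. So every offer has $q\in[0,1]^2$ and $t=\max_{\zeta\in Z}q\cdot\zeta$; in particular, payments are bounded. Given a type $z$, define a point $\pi\in Z$ with $\pi\preceq z$ by
$$\pi=z\ \text{ on }Z,\qquad \pi=(r(y),y)\ \text{ on }\cB,\qquad \pi=\big(\min\{x,b\},\,s(\min\{x,b\})\big)\ \text{ on }\cA\cup\cW.$$
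The last column of the table equals $\|z-\pi\|_1$, which gives IR. For every offer $(q,t)$,
$$q\cdot z-t\ \le\ q\cdot(z-\pi)\ \le\ \|z-\pi\|_1=u^*(z),$$
which gives IC.

{\em Optimality.} Almost every side ray is balanced, by (iii) and the tail condition. Conditions (ii) and (iii) give $\varphi(\cW)=0$, so $\cW$ is balanced by (iv). Let $u$ be the utility of any IC and IR mechanism. By~\eqref{eq:lip} and the last column of the table, $u^*-u$ is increasing on $\cW$ and on each side ray, and so is $w_k$. By Lemma~\ref{lem:level} and Fubini's theorem, $w_k\varphi$ has nonnegative integral over each of $\cW$, $\cA$ and $\cB$. On $Z$, both $w_k$ and $\varphi$ are nonpositive almost everywhere. Hence $\int_Dw_k\varphi\ge0$, and Lemma~\ref{lem:gap} completes the proof.
\end{proof}

Neither structural proof uses the complementary slackness criterion~\cite[Theorem~1]{DDT13}. That criterion follows by integrating the relaxed constraint against a transport plan. The work in applying it lies in producing the plan, and this is the step we have removed.

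\section{Example: Two Exponential Items}

\begin{corollary}[{\cite[Theorem~5]{DDT13}}]\label{cor:exp}
Let $f_i(t)=\lambda_ie^{-\lambda_it}$ on $[0,\infty)$, with $\lambda_1\ge\lambda_2>0$. There is a unique $p\in(0,2/\lambda_2)$ for which $Z=\{x+y\le p,\ \lambda_1x+\lambda_2y\le2\}$ satisfies $\varphi(Z)=-1$. It is optimal to offer the grand bundle at price $p$ and the lottery $(1,\lambda_2/\lambda_1)$ at price $2/\lambda_1$.
\end{corollary}

\begin{proof}
Put $\ell=\lambda_1x+\lambda_2y$. Then $\varphi=(\ell-3)f$, and its integral along the ray from $z$ in direction $i$ is $(\ell(z)-2)f(z)/\lambda_i$. As $p$ goes from $0$ to $2/\lambda_2$, the mass $\varphi(Z)$ decreases strictly and continuously from $0$ to $\int_0^2(t-3)te^{-t}dt=-1-e^{-2}$. This determines $p$, and (i) and (ii) hold.

Take $a=0$, so that $\cA$ is null. Either $\cB$ is null too, or its rays start on the line $\ell=2$. This gives (iii), and with it the tail condition and $\varphi(\cW)=0$. For (iv), apply Theorem~\ref{thm:test} with $\cC=\{y\ge s(b)\}$, $R=Z\cap\cC$, and $\psi=\varphi$ off $R$. Hypothesis (b) holds because a ray leaves $R$ at a point where $\ell\le2$. Theorem~\ref{thm:two} now gives the stated offers. When $\cB$ is null we have $p\le2/\lambda_1$, and the lottery is redundant.
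\end{proof}

\section{Example: Failure Without the Tail Condition}

We start from an instance covered by Theorem~\ref{thm:two} and thicken the tail of the first item. Conditions (i)--(iv) survive the change, but a different mechanism becomes more profitable.

\begin{theorem}\label{thm:counter}
There are two densities satisfying the assumptions of Section~\ref{sec:gap}, and a well-formed canonical partition, for which $\cM^*$ is not optimal. Moreover, (i) holds at every point and (iii) on every side ray, as~\cite[Definition~10]{DDT13} requires.
\end{theorem}

\begin{proof}
Let $D=[0,\infty)^2$ and $f_2(y)=e^{-y}$. We specify the first item by a function $h$, setting
$$G(x)=\exp\Big(-\int_0^x\frac{h(t)}{t}\,dt\Big),\qquad f_1(x)=-G'(x)=\frac{h(x)G(x)}{x}.$$
Since $\varphi=e^{-y}\big((y-2)f_1-(xf_1)'\big)$, both choices of $h$ below satisfy
\begin{equation}\label{eq:row}
\int_x^\infty\varphi(t,y)\,dt=e^{-y}G(x)\,\big(h(x)+y-2\big).
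\end{equation}

\medskip\noindent{\bf Step 1: a light tail.}
Let $\lambda>6$ and $h_0(x)=(\lambda x)^2$. The corresponding signed density is $\varphi_0=(h_0(x)+y-4)f$. For $\sigma\in[0,1]$ put
$$b=\frac{\sqrt{2-\sigma}}{\lambda},\qquad p=b+\sigma,\qquad Z=\{x+y\le p,\ h_0(x)+y\le2\}.$$
Since $p<2$, the boundary of $Z$ follows the line up to the point $(b,\sigma)$ and the parabola afterwards. This gives a canonical partition with $a=0$, $s(b)=\sigma$ and $c=\sqrt2/\lambda$.

By~\eqref{eq:row} at $x=0$, we have $\varphi_0(\{y\ge\sigma\})=e^{-\sigma}(\sigma-1)$. The triangle $R=Z\cap\{y\ge\sigma\}$ has probability at most $be^{-\sigma}$, and $-4f\le\varphi_0\le-2f$ on it. Therefore
$$\sigma-1\ <\ e^{\sigma}\varphi_0(\cW)\ \le\ \sigma-1+4b\ <\ \sigma-1+6/\lambda .$$
By continuity we can fix $\sigma\in(1-6/\lambda,\,1)$ with $\varphi_0(\cW)=0$.

The rightward ray from a point of $Z$ has nonpositive integral by~\eqref{eq:row}. The upward ray has integral $(h_0(x)+y-3)f(x,y)\le0$. So Theorem~\ref{thm:test} applies on $\{y\ge\sigma\}$, and $\cW$ is balanced for $\varphi_0$.

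\medskip\noindent{\bf Step 2: a heavy tail.}
Keep the partition, and choose a smooth $h$ with
$$h=h_0\ \text{ on }[0,c],\qquad 2-\sigma\le h\le h_0\ \text{ on }[c,\infty),\qquad h=2-\sigma\ \text{ on }[2/\lambda,\infty).$$
For large $x$, the new density $f_1$ is a multiple of $x^{\sigma-3}$. As $\sigma<1$, the assumptions of Section~\ref{sec:gap} hold.

Condition (i) holds because $\varphi=\varphi_0$ on $Z$. Condition (iii) holds on $\cB$ by~\eqref{eq:row}, and on the single ray of $\cA$ because $\varphi(0,y)=0$.

For (iv), let $U$ be an increasing subset of $\cW$. Let $U'$ be the union of those rows of $U$ whose left endpoint has $x\le c$; this set is also increasing. By~\eqref{eq:row}, the rows of $U'$ have the same integral under $\varphi$ as under $\varphi_0$. The other rows of $U$ have nonnegative integral, since $h\ge2-\sigma$ and $y>\sigma$ on them. Hence
$$\varphi(U)\ge\varphi(U')=\varphi_0(U')\ge0.$$
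For $U=\cW$ we have $U'=\cW$. Thus $\varphi(\cW)=0$, which together with (iii) gives (ii).

\medskip\noindent{\bf Step 3: a better mechanism.}
On $\cB$ we have $r(y)=\sqrt{2-y}/\lambda$ and $y<1$, so payments there are below $2/\lambda$. Therefore
$$\Rev(\cM^*)\ \le\ (\sigma+b)e^{-\sigma}+2/\lambda\ \le\ e^{-1}+4/\lambda .$$
Offering only the grand bundle at price $1$ earns
$$e^{-1}+\int_0^1e^{-y}G(1-y)\,dy\ \ge\ e^{-1}+e^{-1}\int_0^1G .$$
For $x\ge2/\lambda$ we have $G(x)\ge e^{-2}(\lambda x/2)^{\sigma-2}$. It follows that
$$\lambda\int_0^1G\ \ge\ 2e^{-2}\int_1^{\lambda/2}t^{\sigma-2}\,dt\ \ge\ 2e^{-2}(\lambda/2)^{-6/\lambda}\log(\lambda/2).$$
The right side tends to infinity with $\lambda$. So for large $\lambda$ the grand bundle earns strictly more than $\cM^*$.
\end{proof}

\appendix

\section{The Dominance Test: Proof of Theorem~\ref{thm:test}}\label{app:test}

Write $\psi(S)=\int_S\psi$. We consider only rows and columns on which $\psi$ is integrable; almost all of them are. If $\psi(z)>0$, then $z\notin R$ and $\eta(z)>0$. Both properties pass to larger points, so
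\begin{equation}\label{eq:sign}
\psi(z)>0\ \text{ and }\ z\preceq z'\quad\Longrightarrow\quad\psi(z')\ge0 .
\end{equation}

\begin{claim}\label{cl:rows}
Suppose that $\int_{x_0}^{x_1}\psi(x,y)\,dx>0$, where $c_1\le x_0<x_1\le d_1^+$. Then $\int_{x'}^{x_1}\psi(x,y')\,dx\ge0$ whenever $x_0\le x'\le x_1$ and $y'\ge y$. The same holds with the coordinates exchanged.
\end{claim}

\begin{proof}
By~\eqref{eq:sign}, $\psi(\cdot,y)\ge0$ beyond $x_1$, so the whole rightward ray from $(x_0,y)$ has positive integral. By (b), $(x_0,y)\notin R$. Thus (c) applies at every point above $(x_0,y)$, and $\beta(y)>0$. Since $\eta$ is increasing,
$$\int_{x'}^{x_1}\psi(x,y')\,dx\ \ge\ \frac{\beta(y')}{\beta(y)}\int_{x'}^{x_1}\psi(x,y)\,dx .$$
The last integral is nonnegative by~\eqref{eq:sign} and Lemma~\ref{lem:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
By Claim~\ref{cl:rows} for columns, no column with negative integral lies to the right of a column with positive integral. So (a) and Lemma~\ref{lem:cross} give $\psi(\{x>t\})\ge0$ for every $t$.

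Suppose that $U$ is increasing and $\psi(U)<0$. The function $\Phi(t)=\psi(U\cap\{x>t\})$ is continuous on $[c_1,d_1^+]$, negative at $c_1$, and zero at $d_1^+$. Let $x_0<d_1^+$ be its {\em largest} minimizer.

Since $\psi(\{x>x_0\})\ge0>\Phi(x_0)$, the set $\{x>x_0\}\setminus U$ has positive mass. Hence one of its rows has positive integral. Up to an endpoint, this row is $(x_0,x_1)\times\{y\}$ for some $x_1>x_0$. Because $U$ is increasing, the set $U\cap\{x_0<x<x_1\}$ lies above height $y$, and its rows are final segments of $(x_0,x_1)$. By Claim~\ref{cl:rows} they have nonnegative integrals. Thus $\Phi(x_0)-\Phi(x_1)\ge0$, which contradicts the choice of $x_0$.
\end{proof}

\end{document}
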